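\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\sg}{\varsigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}

\title{\bf Tracy--Widom Tails in the Bai--Yin Theorem\\ for Independent Sub-Weibull Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Let $\bA$ be a real $n\times p$ matrix, $p\le n$, with independent standardized sub-Weibull entries of index $\theta\in(0,2]$ and scale $K$. We prove that the largest eigenvalue of $\bA^\top\bA$ exceeds $(\sqrt n+\sqrt p)^2$ by $x$ Tracy--Widom units with probability at most
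\[
\exp\Big\{-(1-\eps)\min\Big(\tfrac23x^{3/2},\ (np)^{\theta/4}/K^\theta\Big)\Big\},\qquad C\le x^{3/2}\le cp,
\]
where $C,c$ depend only on $\eps$ and the sub-Weibull parameters. For i.i.d.\ entries with Weibull tails both constants in the minimum are exact. Thus the Tracy--Widom exponent is universal up to the point where one large entry becomes the cheaper way to cross the edge. The entries need not be symmetric, and $p/n$ may tend to zero. We deduce an inequality for upward deviations of every size, whose exponent is optimal up to constant factors. When $p/n$ is bounded away from one, we also obtain the Tracy--Widom exponent for the smallest eigenvalue, for $C\le x^{3/2}\le cp$ if $\theta=2$ and in a range shorter by at most a power of $\log n$ if $\theta<2$. The proofs reveal the rows one at a time and follow a forecast of the final edge, which is almost a martingale.
\end{quotation}

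\section{Introduction}
High-dimensional statistics relies on finite-sample control of extreme eigenvalues. They determine the error of a covariance estimator, the conditioning of a design, and the significance of a principal component. A limit theorem describes their typical behaviour. A union bound or a small $p$-value needs more: a tail inequality with the right centre, the right scale and the right exponent.

Let $\bA$ be a real $n\times p$ matrix, $p\le n$, whose entries are independent with mean zero and variance one, and let $\bS=\bA^\top\bA$. Put
\[
\lambda_\pm=(\sqrt n\pm\sqrt p)^2,\qquad \sigma_\pm=n^{1/2}p^{-1/6}\big(1\pm\sqrt{p/n}\big)^{4/3}.
\]
The Bai--Yin theorem \cite{BY93} places the extreme eigenvalues of $\bS$ near $\lambda_\pm$. Under suitable moment assumptions they fluctuate on the scales $\sigma_\pm$ according to the Tracy--Widom law \cite{Joh,PY}, whose upper tail is $\exp\{-(\frac23+o(1))x^{3/2}\}$; see \cite{CL} for a recent extension to dependent coordinates. Zhang and Wei \cite{ZW}, building on \cite{KC}, sought a non-asymptotic Bai--Yin theorem for sub-Weibull data. Their bound is for rows with possibly dependent coordinates. It comes from a covering argument, which sees neither the edges $\lambda_\pm$ nor the scales $\sigma_\pm$. Barrier arguments can locate the edges \cite{CT}, and have recently given tail bounds for sub-Gaussian rows \cite{sharp}.

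Tail bounds on the Tracy--Widom scale are more delicate. For Gaussian matrices they were proved by Ledoux and Rider \cite{LR}, with the sharp constant in \cite{BBBK}. Feldheim and Sodin \cite{FS} obtained them, with an unspecified constant in the exponent, for sub-Gaussian entries with \emph{symmetric} distributions. For general entries, comparison with the Gaussian case reaches polynomially small probabilities; see \cite{SX}, and \cite{EX} for Wigner matrices. At the other extreme, macroscopic deviations depend on the law of the entries, as is known in detail for Wigner matrices \cite{Aug,CDG}. We determine what happens between these two regimes for sample covariance matrices. Our contributions are:
\begin{itemize}
\item[(i)] For independent sub-Weibull entries and all $p\le n$, Theorem \ref{th:max} bounds the upper tail of $\lmax(\bS)$ in the range $C\le x^{3/2}\le cp$, with specified leading constants. It also gives a Tracy--Widom lower bound, in a range that is slightly shorter if $\theta<2$.
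\item[(ii)] For i.i.d.\ entries with Weibull tails, Theorem \ref{th:exact} gives the exact logarithmic asymptotics for $1\ll x^{3/2}\ll p$. There is a phase transition at $\frac23x^{3/2}=(np)^{\theta/4}/K^\theta$.
\item[(iii)] Theorem \ref{th:all} covers all $p\le n$ and all upward deviations. For Weibull tails its exponent is optimal up to constant factors.
\item[(iv)] For $p/n$ bounded away from one, Theorem \ref{th:min} gives the Tracy--Widom exponent for $\lmin(\bS)$. The transition in (ii) does not occur at this edge.
\end{itemize}
To our knowledge, the exponent $\frac23x^{3/2}$ throughout the moderate range is new for general sub-Gaussian entries, even bounded ones.

After $k$ rows have been seen, we compute the edge that the Marchenko--Pastur equation \cite{MP,SC} predicts for a later time. Every such forecast is almost a martingale. If three forecasts are accurate, concavity forces the later ones to have a small variance, and this closes a multiscale induction. The forecast is an optimized form of the barrier of Batson, Spielman and Srivastava \cite{BSS}, which was applied to random rows in \cite{SV,CT}. Following it in time is a discrete, real-variable version of the method of characteristics for Dyson Brownian motion \cite{HL,AH}. The separation of large entries follows \cite{BC,Aug}, and the level at which one of them matters is the outlier threshold of \cite{BBP,BGN}.

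We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\|\cdot\|_q$ for the $L_q$ norm, and $\|\xi\|_{\psi_\theta}=\inf\{s>0:\E e^{|\xi/s|^\theta}\le2\}$. The positive constants $C,c$ may change from line to line.

\section{Sharp Concentration at the Spectral Edges}

\subsection{Properties of the edge forecast}
We treat both edges at once. Fix a sign $\sg$, equal to $1$ for the upper edge and $-1$ for the lower edge. The top of the spectrum of $\sg\bS$ is near $\ell(n)$, where
\[
\ell(s)=\sg(s+p)+2\sqrt{ps}.
\]
Its curvature is measured by
\[
h(t)=\kappa t^2,\qquad \kappa=-\tfrac12\ell''(n)=\tfrac14p^{1/2}n^{-3/2}.
\]

\begin{definition}[Edge forecast]
For a symmetric $p\times p$ matrix $M$ and $u>\lmax(M)$ let
\[
R_u=(uI-M)^{-1},\qquad \phi(u)=\tr R_u,\qquad G(u)=\frac{\sg}{1-\sg\phi(u)}.
\]
If $\sg=1$, the domain of $G$ is $\{u>\lmax(M):\phi(u)<1\}$. If $\sg=-1$, it is $[\lmax(M),\infty)$, with $G(\lmax(M))=0$. The forecast with $t>0$ rows to come is
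\[
F(M,t)=\min_u\{u+tG(u)\}.
\]
\end{definition}

For example, $F(0,t)=\ell(t)$, with minimizer $\sg p+\sqrt{pt}$, provided $t>p$ when $\sg=-1$.

\begin{lemma}\label{le:F}
The minimizer $w=w(M,t)$ is unique. Put $b=G(w)-\sg$.
\begin{itemize}
\item[\rm(a)] $F$ is nondecreasing in $M$ and concave in $t$, with $\partial_tF=G(w)$ and $w=F-t\partial_tF$. As functions of $t$, $w$ and $\sqrt t\,b$ are nondecreasing and $b$ is nonincreasing.
\item[\rm(b)] If $w>\lmax(M)$, put $R=R_w$, $m=\tr R$, $g=G(w)$ and $\Gamma=R^2/\tr R^2$. Then $tg^2\tr R^2=1$, and $F(M',t)\ge F(M,t)+\tr[(M'-M)\Gamma]$ for every symmetric $M'$.
\end{itemize}
\end{lemma}

The rest of this subsection uses the following working condition. Section \ref{se:red} reduces sub-Weibull matrices to it.
\begin{itemize}
\item (C.0): $p\le n$, and $X_1,\dots,X_n\in\mathbb R^p$ have independent entries with mean zero and variance one, satisfying $\|X_{ij}\|_{\psi_\theta}\le K_0$ and $\|X_{ij}\|_{\psi_2}^4\le B\le n^{1/100}$. The matrix $M_0\succeq0$ is non-random, has rank at most $r$, and satisfies $\|M_0\|\le\sg p+(1-\delta)\sqrt{np}$ for some $\delta\in(0,\frac12]$.
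\end{itemize}
For $\sg=-1$ this forces $\sqrt{p/n}\le1-\delta$. Under (C.0), constants depend only on $\theta,K_0,\delta$, and not on $B$. Set
\[
M_k=M_0+\sg\sum_{i\le k}X_iX_i^\top .
\]
Call $(M,t)$ \emph{regular} if $\delta/2\le|G(w)|\le2/\delta$. This implies $w>\lmax(M)$.

\begin{lemma}[One step]\label{le:step}
Let $X$ be a row as in {\rm(C.0)} with $n\ge C$, and let $(M,t)$ be non-random and regular with $t\ge\sqrt n$. Put $\Delta=F(M+\sg XX^\top,t-1)-F(M,t)$ and $V=g\Gamma+g^2R$. Then $\|R\|\le Ct^{-1/2}$,
\begin{equation}\label{eq:step}
\big\|\Delta-(X^\top VX-\tr V)\big\|_4\le C\|R\|,\qquad \pr(|\Delta|>s)\le Ce^{-cs/B}\quad(s\ge0),
\end{equation}
and, for $|\vartheta|\le c/B$,
\begin{equation}\label{eq:mgf}
\E e^{\vartheta\Delta}\le\exp\{C|\vartheta|\,\|R\|+C\vartheta^2t\|R\|^2\}.
\end{equation}
\end{lemma}

Thus a forecast moves little while its minimizer is far from the spectrum. The next result shows that this lasts until shortly before the target time.

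\begin{proposition}[Stability of the forecasts]\label{pr:stab}
Assume {\rm(C.0)}. There are $\eta,c,C>0$ with the following property. Let $(1-\eta)n\le N\le2n$, $0<T\le N/2$, $h=h(T)$ and $\Lambda=h^2/T$. Suppose that $\Lambda\ge C$ and $r\sqrt{n/p}\le ch$. Let $k$ range over $0\le k\le\min(n,N-T)$.
\begin{itemize}
\item[\rm(a)] With probability at least $1-C\exp\{-c\min(\Lambda,h/B)\}$, for all such $k$ and all $t\ge N-k$ the pair $(M_k,t)$ is regular and
\begin{equation}\label{eq:gap}
w(M_k,t)-\lmax(M_k)\ge c\,h(N-k),\qquad \lmax(M_k)\le\ell(k)+C\,h(N-k).
\end{equation}
\item[\rm(b)] Let $L\ge1$, $N\le N'\le\min(N+LT,3n)$ and $\eps\ge C(1/\Lambda+r\sqrt{n/p}/h)$. The probability that the event in {\rm(a)} holds and $\max_k|F(M_k,N'-k)-\ell(N')|>\eps h$ is at most $2\exp\{-c_L\min(\eps^2\Lambda^2,\eps h/B)\}$.
\end{itemize}
\end{proposition}

\begin{proposition}[The Tracy--Widom exponent]\label{pr:core}
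Consider any sequence of models satisfying {\rm(C.0)} with fixed $\sg,\theta,K_0,\delta$. Let $x\to\infty$ with $x^{3/2}/p\to0$, $B^3x^{3/2}/n\to0$ and $r=O(x^{3/2})$. Then
\[
\log\pr\big(\lmax(M_n)\ge\ell(n)+x\sigma_\sg\big)=-\big(\tfrac23+o(1)\big)x^{3/2}.
\]
\end{proposition}

\subsection{Main results: tails of the extreme eigenvalues}
Let $\theta\in(0,2]$ and $K>0$. We use the following conditions.
\begin{itemize}
\item (C.1): The $A_{ij}$ are independent with mean zero and variance one, and $\E\exp(|A_{ij}/K|^\theta)\le D$.
\item (C.2): The $A_{ij}$ are i.i.d.\ from a fixed law with mean zero and variance one, and $-\log\pr(|A_{11}|>s)\sim(s/K)^\theta$ as $s\to\infty$.
\end{itemize}
With $D=2$, the bound in (C.1) says $\|A_{ij}\|_{\psi_\theta}\le K$. Condition (C.2) implies (C.1) with any larger $K$ and a suitable $D$. Define
\[
p_*=p\quad\text{if }\theta=2,\qquad p_*=\min\{p,\ n/(\log n)^{12/\theta}\}\quad\text{if }\theta<2.
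\]

\begin{theorem}[Largest eigenvalue]\label{th:max}
Assume {\rm(C.1)} and let $\eps\in(0,1)$. There are $C,c>0$, depending only on $\theta,K,D,\eps$, such that the following holds for all $p\le n$.
\begin{itemize}
\item[\rm(a)] If $C\le x^{3/2}\le cp$, then
\[
\pr\big(\lmax(\bS)\ge\lambda_++x\sigma_+\big)\le\exp\Big\{-(1-\eps)\min\Big(\frac23x^{3/2},\frac{(np)^{\theta/4}}{K^\theta}\Big)\Big\}.
\]
\item[\rm(b)] If $C\le x^{3/2}\le cp_*$, then the same probability is at least $\exp\{-(1+\eps)\frac23x^{3/2}\}$.
\end{itemize}
\end{theorem}

\begin{theorem}[Exact phase transition]\label{th:exact}
Assume {\rm(C.2)}. If $p\le n$, $x\to\infty$ and $x^{3/2}/p\to0$, then
\[
-\log\pr\big(\lmax(\bS)\ge\lambda_++x\sigma_+\big)\sim\min\Big(\frac23x^{3/2},\frac{(np)^{\theta/4}}{K^\theta}\Big).
\]
\end{theorem}

\begin{remark}
Sums of sub-Weibull variables also have two tails, one Gaussian and one Weibull \cite{KC,ZW}. Here the second term does not depend on $x$. An entry of size below $(np)^{1/4}$ has a negligible effect on the edge, while a slightly larger one creates an outlier at a distance of order $\sqrt{np}$. The second term is the price of that entry.
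\end{remark}

\begin{theorem}[Non-asymptotic Bai--Yin inequality]\label{th:all}
For $u\ge0$ put
\[
I(u)=\min\Big\{\frac{p^{1/4}u^{3/2}}{n^{3/4}}+\frac{u^2}{n},\ \big(\sqrt{np}+u\big)^{\theta/2}\Big\}.
\]
Under {\rm(C.1)}, for all $1\le p\le n$ and $u\ge0$,
\[
\pr\big(\lmax(\bS)\ge\lambda_++u\big)\le Ce^{-cI(u)},
\]
where $C,c$ depend only on $\theta,K,D$. Under {\rm(C.2)} this probability is also at least $c'e^{-C'I(u)}$, where $C',c'$ depend only on the law of $A_{11}$.
\end{theorem}

\begin{remark}
For $\theta=2$, Theorem \ref{th:all} removes the symmetry assumption from the upper-edge inequality of \cite{FS}. For $\theta<2$ it gives the sub-Weibull Bai--Yin inequality sought in \cite{ZW}, at the upper edge and for independent entries, with the exact edge and an exponent of optimal order.
\end{remark}

\begin{theorem}[Smallest eigenvalue]\label{th:min}
Assume {\rm(C.1)} and let $y,\eps\in(0,1)$. There are $C,c>0$, depending only on $\theta,K,D,y,\eps$, such that for $p\le yn$ and $C\le x^{3/2}\le cp_*$,
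\[
\exp\{-(1+\eps)\tfrac23x^{3/2}\}\le\pr\big(\lmin(\bS)\le\lambda_--x\sigma_-\big)\le\exp\{-(1-\eps)\tfrac23x^{3/2}\}.
\]
\end{theorem}

\section{Statistical Applications}

\subsection{Upper confidence bounds for the sample covariance matrix}
Inverting Theorem \ref{th:all} gives one bound for all confidence levels.

\begin{corollary}\label{co:conf}
Assume {\rm(C.1)} and $p\le n$. For every $t\ge1$, with probability at least $1-e^{-t}$,
\[
\lmax(\bS)\le(\sqrt n+\sqrt p)^2+C\sqrt{nt}\,\min(1,t/p)^{1/6}+Ct^{2/\theta}\,\mathbf 1\{t>c(np)^{\theta/4}\}.
\]
Moreover $\E\|\bA\|\le\sqrt n+\sqrt p+Cp^{-1/6}$. The constants depend only on $\theta,K,D$.
\end{corollary}

Down to error probabilities $\exp\{-c(np)^{\theta/4}\}$, the bound therefore has the same form as for Gaussian data.

\subsection{Small $p$-values in the largest-root test}
Let $q_\alpha$ be the upper $\alpha$-quantile of the real Tracy--Widom law. The test of \cite{Joh} for identity covariance rejects when $\lmax(\bS)\ge\lambda_++q_\alpha\sigma_+$, up to a finite-sample adjustment of the centring and scaling. Let $\alpha'$ be the actual probability of this event. Since $\frac23q_\alpha^{3/2}\sim\log(1/\alpha)$, Theorem \ref{th:exact} gives the following.

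\begin{corollary}
Assume {\rm(C.2)} and $p\le n$. If $\alpha\to0$ and $\log(1/\alpha)=o(p)$, then
\[
\log(1/\alpha')\sim\min\{\log(1/\alpha),\ (np)^{\theta/4}/K^\theta\}.
\]
\end{corollary}

In this range, Tracy--Widom $p$-values are accurate on the logarithmic scale down to $\exp\{-(np)^{\theta/4}/K^\theta\}$, and no further. For standardized Laplace entries this level is $\exp\{-\sqrt2(np)^{1/4}\}$.

\section{Conclusions}
For independent sub-Weibull entries, the Tracy--Widom exponent governs moderate upward deviations of the largest eigenvalue until one large entry becomes cheaper. Our sharp results concern the logarithm of the probability, and the constants $C,c$ that delimit their ranges are not explicit. It would be useful to obtain the prefactors and to allow a general population covariance. At the lower edge we have not treated nearly square matrices, and we expect the logarithm in $p_*$ to be unnecessary.

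\section{Appendix}
We use three standard facts about a row $X$ as in (C.0) and a symmetric matrix $U$. With $\xi=X^\top UX-\tr U$,
\begin{gather}
\pr(|\xi|>s)\le2\exp\Big\{-\frac cB\min\Big(\frac{s^2}{\|U\|_F^2},\frac s{\|U\|}\Big)\Big\},\qquad \|\xi\|_q\le C_q\|U\|_F,\label{eq:HW}\\
\E\xi^2=2\|U\|_F^2+\sum_j(\E X_j^4-3)U_{jj}^2.\label{eq:var}
\end{gather}
Here $X_j$ are the coordinates of $X$. The first bound is the Hanson--Wright inequality \cite{RV}. The second follows from \cite[Lemma B.26]{BS}, with $C_q$ depending only on $q,\theta,K_0$.

\subsection{Proof of Lemma \ref{le:F}}
We have $G'=-G^2\tr R_u^2$. By the Cauchy--Schwarz inequality $(\tr R_u^2)^2\le\phi\tr R_u^3$, so for both signs
\begin{equation}\label{eq:conv}
G''=2G^2\tr R_u^3+2G^3(\tr R_u^2)^2\ge\frac{2\tr R_u^3}{(1+\phi)^3}.
\end{equation}
Hence $G$ is decreasing and strictly convex, and $w$ is unique, continuous and nondecreasing in $t$. The function $F$ is a minimum of affine functions of $t$, which gives concavity and $\partial_tF=G(w)$. Increasing $M$ increases $G$ and shrinks its domain, so $F$ is monotone in $M$.

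At an interior minimizer $tg^2\tr R^2=1$ and $b=|g|m$. Thus $\sqrt t\,b=\tr R_w/\|R_w\|_F$, which is nondecreasing in $w$ by the same Cauchy--Schwarz inequality. At a boundary minimizer $b=1$. This proves (a).

For the last claim, let $u$ be interior to the domain for $M'$, and put $\varphi=\tr(uI-M')^{-1}$. Then $m^2\le\varphi\tr[(uI-M')R^2]$, that is, $u\ge\tr(M'\Gamma)+tb^2/\varphi$. Also
\[
\frac{b^2}{\varphi}+\frac{\sg}{1-\sg\varphi}\ge\sg(1+\sg b)^2,
\]
again by Cauchy--Schwarz. So $F(M',t)\ge\tr(M'\Gamma)+\sg t(1+\sg b)^2$. Both inequalities are equalities for $M'=M$ and $u=w$. \qed

\subsection{Proof of Lemma \ref{le:step}}
Regularity gives $m\le C$ and $\tr R^2\asymp1/t$. Put $\tau=t\tr R^3$. From $(\tr R^2)^2\le m\tr R^3$ and $\tr R^3\le\|R\|\tr R^2$ we get
\begin{equation}\label{eq:sizes}
c/t\le\tau\le C\|R\|\le Ct^{-1/2},\qquad \|\Gamma\|_F+\|V\|_F\le C\sqrt t\,\|R\|.
\end{equation}
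Let $q=X^\top RX$ and
\[
Z=1+\sum_{j=1}^3\frac{|X^\top R^jX-\tr R^j|}{\|R^j\|_F}.
\]
Then $X^\top R^jX\le Z\tr R^j$ for $j\le3$. By \eqref{eq:HW}, $\|Z\|_{12}\le C$ and $\pr(Z>s)\le Ce^{-cs/B}$. A subscript $+$ refers to $M_+=M+\sg XX^\top$.

\emph{Step 1: the tail.} If $\sg=-1$, then $-1\le\partial_tF\le0$, and Lemma \ref{le:F} gives $-X^\top\Gamma X\le\Delta\le1$. If $\sg=1$, monotonicity of $F$ and of $\sqrt t\,b$ gives $\Delta\ge-\partial_tF(M,t-1)\ge-C$. For the upper tail take $s\ge C$ and $u=w+s$. Then $\tr R_u\le m$, $\|R_u\|\le1/s$ and $\|R_u\|_F^2\le1/s$. By \eqref{eq:HW}, $X^\top R_uX\le(1+m)/2$ with probability at least $1-2e^{-cs/B}$. In that case $u>\lmax(M_+)$, and the Sherman--Morrison formula gives
\[
\phi_+(u)\le m+CX^\top R_u^2X\le m+C\min(1/s,Z/t).
\]
So $1-\phi_+(u)\ge c$, and testing the minimum at $u$ gives $\Delta\le s+CZ$. The tail bound follows.

\emph{Step 2: expansion at $w$.} Suppose $Z\le t^{1/10}$. Then $|q-m|\le CZt^{-1/2}$, so $1-\sg q\asymp1$ and $w>\lmax(M_+)$. The resolvent of $M_+$ at $w$ is
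\[
R_+=R+\frac{\sg RXX^\top R}{1-\sg q},\qquad cR\preceq R_+\preceq CR.
\]
Using $(X^\top R^2X)^2\le q\,X^\top R^3X$, we obtain
\[
\tr R_+-m=\frac{\sg X^\top R^2X}{1-\sg q}=O(Z/t),\qquad \tr R_+^2-\tr R^2=O(Z\tau/t).
\]
Let $f(u)=u+(t-1)G_+(u)$. Then $f'(w)=O(Z\tau)$, and
\begin{align*}
f(w)-F(M,t)&=\frac{\sg X^\top\Gamma X}{1-\sg q}-g+O(Z^2/t)\\
&=X^\top VX-\tr V+g^2(X^\top\Gamma X-1)(q-m)+O(Z^3/t).
\end{align*}
The product term is $O(Z^2\|\Gamma\|_F\|R\|_F)=O(Z^2\|R\|)$.

\emph{Step 3: the new minimizer.} For $|u-w|\le c\sqrt t$, the resolvent of $M_+$ at $u$ is comparable to $R$, and $\phi_+(u)-\phi_+(w)=O(t^{-1/2})$. By \eqref{eq:conv}, $f''\ge c\tau$ on this interval. Since $f$ is convex and $Z\le t^{1/10}$, its minimizer is within $CZ$ of $w$, and $0\le f(w)-\min f\le CZ^2\tau$. Therefore
\[
|\Delta-(X^\top VX-\tr V)|\le CZ^3\|R\|\qquad\text{on }\{Z\le t^{1/10}\}.
\]
By Step 1, the complementary event contributes at most $CB\exp(-ct^{1/10}/B)\le C/t$ to the $L_4$ norm, because $B\le t^{1/50}$. This proves \eqref{eq:step}. In particular $|\E\Delta|\le C\|R\|$ and $\|\Delta\|_4\le C\sqrt t\|R\|$. Now \eqref{eq:mgf} follows from $e^y\le1+y+y^2e^{|y|}$ and the Cauchy--Schwarz inequality. \qed

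\subsection{Proof of Proposition \ref{pr:stab}}
Since $C\le\Lambda=p(T/n)^3/16$, the number $n$ is large and $T\ge n^{2/3}$. Choose $\eta$ small in terms of $\delta$, and then $\eps_0$ small in terms of $\eta$.

\emph{Step 1: initial values.} Let $(1-2\eta)n\le N'\le3n$ and $w_0=\sg p+\sqrt{pN'}$. Then $w_0-\|M_0\|\ge\frac\delta2\sqrt{np}$, so $\tr(w_0I-M_0)^{-1}\le p/w_0+Cr/\sqrt{np}$. The last term is small, by the assumption on $r$. Testing at $w_0$ and using monotonicity in $M$ gives
\begin{equation}\label{eq:init}
0\le F(M_0,N')-\ell(N')\le Cr\sqrt{n/p}.
\end{equation}

\emph{Step 2: three accurate forecasts imply \eqref{eq:gap}.} Put $T_j=2^{-j}N$, $h_j=h(T_j)$, $N_j=N-\eta T_j$ and
\[
D_k^j=F(M_k,N_j-k)-\ell(N_j).
\]
Time $k$ is in \emph{stage} $i$ if $T_{i+1}<N-k\le T_i$. Only stages with $T_i\ge T$ occur. Call a time $k$ in stage $i$ \emph{good} if $|D^j_k|\le\eps_0h_j$ for $j=i,i+1,i+2$.

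Let $k$ be good, and let $t_1<t_2<t_3$ be the three numbers $N_j-k$. They lie in $[T_i/4,T_i]$, and their gaps are $\eta T_i/2$ and $\eta T_i/4$. Let $s_1,s_2$ be the slopes of the chords of $F(M_k,\cdot)$ over $[t_1,t_2]$ and $[t_2,t_3]$. They differ from the corresponding slopes of $\ell(k+\cdot)$ by $O(\eps_0\kappa T_i/\eta)$. Since $-\ell''\asymp\kappa$ on $[n/2,3n]$,
\[
s_1-s_2\ge c\kappa T_i,\qquad s_1-\sg\le(1+C_0\eta)\sqrt{p/n},
\]
with an absolute constant $C_0$. By Lemma \ref{le:F}(a),
\[
b(t_1)\le\sqrt{t_2/t_1}\;b(t_2)\le(1+\eta)(s_1-\sg).
\]
As $|G(w)|=1+\sg b$ and $b\ge0$ is nonincreasing, $(M_k,t)$ is regular for all $t\ge t_1$.

Let $y_l=F(M_k,t_2)-t_2s_l$ be the intercepts of the two chords. Concavity gives
\[
\lmax(M_k)\le w(t_1)\le y_1\le y_2\le w(t_3),\qquad y_2-y_1=t_2(s_1-s_2)\ge ch_i.
\]
So $w(M_k,t)-\lmax(M_k)\ge ch_i$ for all $t\ge t_3$. Finally,
\[
y_1\le\ell(N_{i+1})-t_2\ell'(N_{i+1})+Ch_i\le\ell(k)+Ch_i,
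\]
because $\ell(s)-(s-k)\ell'(s)-\ell(k)=\sqrt{p/s}\,(\sqrt s-\sqrt k)^2$. Thus the conclusions of (a) hold at every good time.

\emph{Step 3: with high probability all times are good.} Fix $j$. Stop $D^j$ at the first time that is not good, or at the last time of stage $j$ if that comes first. Before stopping, Lemma \ref{le:step} applies to each increment. By Step 2, the resolvent belonging to $(M_k,N_j-k)$ has norm at most $C/h_i$ in stage $i\le j-2$. In stages $j-1$ and $j$ its norm is at most $CT_j^{-1/2}$. We only need $j$ with $T_j\ge T/4$, so $h_j^2/T_j\ge\Lambda/64$ is large. Summing over the steps,
\[
\sum\|R\|\le C\sum_{i\le j}\frac{T_i}{h_i}+C\sqrt{T_j}\le C\sqrt{T_j},\qquad
\sum t\|R\|^2\le C\sum_{i\le j}\frac{T_i^2}{h_i^2}+CT_j\le CT_j.
\]
By \eqref{eq:init} and the assumptions, $|D_0^j|+C\sqrt{T_j}\le\eps_0h_j/2$. Now use \eqref{eq:mgf} and the maximal inequality for nonnegative supermartingales. The stopped process leaves $[-\eps_0h_j,\eps_0h_j]$ with probability at most
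\[
2\inf_{0<\vartheta\le c/B}\exp\{-\vartheta\eps_0h_j/2+C\vartheta^2T_j\}\le2\exp\{-c\min(h_j^2/T_j,\ h_j/B)\}.
\]
If some time is not good, one of these exits occurs. The exponents grow geometrically as $j$ decreases, so summing over $j$ proves (a).

For (b), stop $F(M_k,N'-k)$ when a conclusion of (a) first fails. Until then $\|R\|\le C/h(N-k)$ and $t\le(1+L)(N-k)$. Hence $\sum\|R\|\le CT/h=Ch/\Lambda$ and $\sum t\|R\|^2\le C_LT^2/h^2$. The same supermartingale bound, with \eqref{eq:init}, proves (b). \qed

\subsection{Proof of Proposition \ref{pr:core}}
Put $a=1+\sg\sqrt{p/n}$ and $\omega=x^{3/2}/2$. Define $T$ by $h:=h(T)=x\sigma_\sg$. Then $\Lambda=h^2/T=a^2\omega$ and $(h/T)^3\le\Lambda/n$. The assumptions give
\begin{equation}\label{eq:reg}
\Lambda\to\infty,\qquad T/n\to0,\qquad Bh/T\to0,\qquad (r+1)\sqrt{n/p}=o(h).
\end{equation}
In particular $h/(B\omega)\to\infty$ and $T^{-1/2}=o(h/T)$. Let $\phi_k,G_k$ belong to $M_k$, and rescale:
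\[
H_k=\frac{\lmax(M_k)-\ell(k)}h,\qquad \Phi_k(z)=\frac Th\big[G_k(\ell(k)+hz)-\ell'(k)\big],
\]
\[
f_k(t)=\frac{F(M_k,tT)-\ell(k)-tT\ell'(k)}h=\min_z\{z+t\Phi_k(z)\}.
\]
We must show that $\log\pr(H_n\ge1)=-(\frac43+o(1))\omega$. The next lemma says that, near time $n$, the rescaled profile is determined by the single number $H_k$, and that the relevant eigenvectors are delocalized. Let $\mathbf v_k$ be a measurably chosen unit top eigenvector of $M_k$, and write $y^+=\max(y,0)$.

\begin{lemma}\label{le:prof}
Fix $J,L\ge1$ and $\eps>0$, and let $k_0=\lceil n-LT\rceil$. There is a stopping time $\nu\ge k_0$ with $\pr(\nu\le n)\le e^{-J\omega}$ eventually, such that the following holds uniformly over all outcomes and all $k_0\le k\le n$ with $k<\nu$.
\begin{itemize}
\item[\rm(a)] $-o(1)\le H_k\le O(1)$. Also $H_{k_0}\le C_J$, where $C_J$ does not depend on $L$.
\item[\rm(b)] Locally uniformly in $t>0$,
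\[
f_k(t)+t^2=\Big[\Big(\sqrt{H_k^+}-t\Big)^+\Big]^2+o(1),\qquad f_k'(t)+2t=-2\Big(\sqrt{H_k^+}-t\Big)^++o(1).
\]
\item[\rm(c)] $\Phi_k(H_k+\eps)=-2\sqrt{H_k^++\eps}+o(1)$ and $\Phi_k'(H_k+\eps)=O(1)$.
\item[\rm(d)] $\max_j|(\mathbf v_k)_j|=o(1)$, and the matrix $\Gamma$ of $(M_k,\eps T+1)$ satisfies $\max_j\Gamma_{jj}=o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $J'$ large in terms of $J$. Let $\nu$ be the first $k\in[k_0,n]$ at which one of the following fails, and let $\nu=\infty$ if there is no such $k$.
\begin{enumerate}
\item $H_{k_0}\le C_J$.
\item $|F(M_k,N'-k)-\ell(N')|\le\eps_nh$ for all $N'$ in a grid of mesh $\eps_nT$ in $[n+J'T,\ n+(J'+L+1)T]$. Here $\eps_n\to0$ slowly.
\item $\lmax(M_k+\beta\mathbf e_j\mathbf e_j^\top)\le\ell(k)+Ch(T')$ for every coordinate vector $\mathbf e_j$. Here $\beta=\frac\delta2\sqrt{np}$, $T'\ge LT$, and $T'/n\to0$ slowly, so that $h(T')=o(\beta)$.
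\end{enumerate}
For condition 1, apply Proposition \ref{pr:stab}(a) at scale $J'T$ with $N=k_0+J'T$. For condition 2, apply both parts at that scale with $N=n+J'T$. By \eqref{eq:reg}, each of these conditions eventually fails with probability at most $e^{-2J\omega}$. For condition 3, note that $M_0+\beta\mathbf e_j\mathbf e_j^\top$ satisfies (C.0) with $\delta/2$ and $r+1$. Apply Proposition \ref{pr:stab}(a) at scale $T'$ with $N=n+T'$. If $T'/n\to0$ slowly enough, then $h(T')^2/T'$ and $h(T')/B$ are both of larger order than $\omega+\log p$. This pays for a union bound over $j$, and the bound on $\pr(\nu\le n)$ follows.

The rest is deterministic. It suffices to argue along a subsequence of an arbitrary sequence of outcomes and times $k<\nu$.

Put $t_*=J'+L$. We have $\ell(k+tT)-\ell(k)-tT\ell'(k)=-(1+o(1))t^2h$. So condition 2 and concavity give $f_k(t)\to-t^2$ and $f_k'(t)\to-2t$ on $(t_*,t_*+1)$. For these $t$ the rescaled minimizer $z_k(t)=f_k(t)-tf_k'(t)$ tends to $t^2$, and $\Phi_k(z_k(t))=f_k'(t)$. Hence $\limsup H_k\le t_*^2$, and by monotonicity $\Phi_k(z)\to-2\sqrt z$ on $\mathcal I=(t_*^2,(t_*+1)^2)$. Pass to a subsequence with $H_k\to H\in[-\infty,t_*^2]$.

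Define $m_k$ by $\sg/(1-\sg m_k)=\ell'(k)$, and put
\[
\widetilde\Phi_k(z)=\frac Th\,\ell'(k)^2\,[\phi_k(\ell(k)+hz)-m_k],\qquad\text{so that}\qquad
\Phi_k=\frac{\widetilde\Phi_k}{1-\frac h{T\ell'(k)}\widetilde\Phi_k}.
\]
Since $h/T\to0$ and $|\ell'(k)|=a+o(1)$, the two functions have the same finite limits. The function $\widetilde\Phi_k$ is a constant plus a positive multiple of $\sum_i(z-\mu_i)^{-1}$, with all $\mu_i\le H_k$. At a fixed $z_0\in\mathcal I$, its value and, by convexity, its derivative are bounded. On any compact subset of $\mathbb C\setminus(-\infty,H]$ we eventually have $|z-\mu_i|\ge c|z_0-\mu_i|$, so $|\widetilde\Phi_k'(z)|\le C|\widetilde\Phi_k'(z_0)|$. By Vitali's theorem, $\widetilde\Phi_k$ and $\Phi_k$ converge locally uniformly on $\mathbb C\setminus(-\infty,H]$ to an analytic continuation of $-2\sqrt z$. No such continuation exists at $0$. Therefore $H\ge0$, and (a) and (c) follow.

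Fix $t>0$. For real $z>H$, the derivative of the convex function $z+t\Phi_k(z)$ tends to $1-t/\sqrt z$. Since $z_k(t)\ge H_k$, it follows that $z_k(t)\to z_*=\max(H,t^2)$. For $z>z_*$, monotonicity and minimality eventually give
\[
0\le\Phi_k(z_k(t))-\Phi_k(z)\le(z-z_k(t))/t.
\]
So $f_k'(t)\to-2\sqrt{z_*}$ and $f_k(t)\to z_*-2t\sqrt{z_*}$. This is (b); local uniformity follows from concavity.

By (b), the pair $(M_k,t)$ with $t=\eps T+1$ is regular, with $|g|=a+o(1)$ and $m=O(\sqrt{p/n})$. Thus $\tr(\Gamma M_k)=w-tg^2m\ge\ell(k)-o(\beta)$. Condition 3 gives $\tr(\Gamma M_k)+\beta\Gamma_{jj}\le\ell(k)+o(\beta)$, so $\Gamma_{jj}=o(1)$. The same argument with $\mathbf v_k\mathbf v_k^\top$ in place of $\Gamma$ completes (d).
\end{proof}

\paragraph{Upper bound.}
Fix a small $\eps$. Use Lemma \ref{le:prof} with $J=2$ and a large $L$ chosen below. Put
\[
W_k=\frac{F(M_k,\eps T)-\ell(k+\eps T)}h,\qquad \Delta_k=F(M_{k+1},\eps T)-F(M_k,\eps T+1).
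\]
For $k<\nu$, part (b) of the lemma gives $W_k=[(\sqrt{H_k^+}-\eps)^+]^2+o(1)$ and
\[
W_{k+1}-W_k=\frac{\Delta_k}h-\frac{2\sqrt{W_k^+}+o(1)}T.
\]
Let $\E_k$ denote expectation given the first $k$ rows. We have $\tr\Gamma=1$ and $\|R\|_F=O(T^{-1/2})$. So Lemma \ref{le:step}, \eqref{eq:var} and part (d) give
\[
\E_k\Delta_k=o(h/T),\qquad \E_k\Delta_k^2\le2a^2+o(1),\qquad \E_k\Delta_k^4\le C.
\]

Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(y)=2(\sqrt{\min(y^+,1)}-\eps)^+$. Then $0\le\Psi'\le2$ and $\Psi'$ is Lipschitz. Let $\zeta=\omega[\Psi(W_{k+1})-\Psi(W_k)]$. Recall that $a^2\omega^2/h^2=\omega/T$ and $B\omega/h\to0$. With $\Psi'$ evaluated at $W_k$, Taylor's formula and \eqref{eq:step} yield
\[
\E_k\zeta=\frac\omega T\Big[-2\sqrt{W_k^+}\,\Psi'+o(1)\Big],\qquad \E_k\zeta^2\le\frac\omega T\big[2\Psi'^2+o(1)\big],\qquad \E_k|\zeta|^3e^{|\zeta|}=o\Big(\frac\omega T\Big).
\]
Consequently
\[
\E_ke^\zeta\le1+\frac\omega T\Big[\Psi'\Big(\Psi'-2\sqrt{W_k^+}\Big)+o(1)\Big]\le1+\frac\omega T\big[-2\eps\Psi'+o(1)\big].
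\]
If $W_k\ge4\eps^2$ then $\Psi'\ge2\eps$, and otherwise $\Psi(W_k)\le\eps$. Hence $Y_k=e^{\omega\Psi(W_k)}\mathbf 1\{\nu>k\}$ eventually satisfies
\[
\E_kY_{k+1}\le\Big(1-\frac{\eps^2\omega}T\Big)Y_k+\frac{2\eps^2\omega}Te^{\eps\omega}.
\]
Also $Y_{k_0}\le e^{(2C_J+1)\omega}$. Choose $L$ with $\eps^2(L-1)\ge2C_J+1$. Iteration then gives $\E Y_n\le3e^{\eps\omega}$. On $\{H_n\ge1,\ \nu>n\}$ we have $W_n\ge(1-2\eps)^2$, so
\[
\pr(H_n\ge1)\le e^{-2\omega}+3\exp\{\eps\omega-\omega\Psi((1-2\eps)^2)\}.
\]
As $\eps\to0$, $\Psi((1-2\eps)^2)\to\int_0^12\sqrt y\,dy=\frac43$.

\paragraph{Lower bound.}
Fix a small $\eps$ and a large $J$, and use Lemma \ref{le:prof} with $L=1$. Let $k_0\le k<\min(\nu,n)$, $X=X_{k+1}$ and $\chi=\langle X,\mathbf v_k\rangle$. Let $\hat R$ be the resolvent of $M_k$ at $\lmax(M_k)+\eps h$ minus $(\eps h)^{-1}\mathbf v_k\mathbf v_k^\top$, and put $\hat g=\sg/(1-\sg\tr\hat R)$. Since $1/h=o(h/T)$, part (c) gives
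\[
\hat g=\ell'(k)-\frac hT\Big(2\sqrt{H_k^++\eps}+o(1)\Big),\qquad \|\hat R\|_F^2=O(1/T).
\]
Test $M_{k+1}$ on the vector $\mathbf v_k+\hat g\chi\hat RX$. With $q=X^\top\hat RX$, the inequality $\hat R(\lmax(M_k)I-M_k)\hat R\preceq\hat R$ gives
\[
\lmax(M_{k+1})-\lmax(M_k)\ge U_k:=\frac{\chi^2[\sg(1+\hat gq)^2-\hat g^2q]}{1+\hat g^2\chi^2X^\top\hat R^2X}.
\]
The bracket equals $\hat g$ at $q=\tr\hat R$. By \eqref{eq:HW}, conditionally on the past, $\|U_k-\hat g\chi^2\|_4=O(T^{-1/2})$.

Put $s_k=(k-k_0)/T$, $\pi(s)=4s+6\sqrt\eps$ and $\vartheta_k=h\pi(s_k)/(2aT)$. Define a law $\Q$ by giving $X_{k+1}$ a conditional density proportional to $\exp(\sg\vartheta_k\chi^2)$ for $k_0\le k<\min(\nu,n)$. The other rows keep their conditional laws. Since $B\vartheta_k\to0$, these densities are bounded in $L_2$, and the moments of $\chi$ stay bounded under the tilt. By \eqref{eq:var} and part (d), $\operatorname{Var}(\chi^2)=2+o(1)$. So the tilt raises the mean of $\sg\chi^2$ by $(2+o(1))\vartheta_k$, at an entropy cost $(1+o(1))\vartheta_k^2$. The relative entropy $\mathcal K$ of $\Q$ with respect to $\pr$ therefore satisfies
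\begin{equation}\label{eq:KL}
\mathcal K\le(1+o(1))\frac\omega4\int_0^1\pi(s)^2\,ds=\Big(\frac43+O(\sqrt\eps)+o(1)\Big)\omega.
\end{equation}
Moreover, for $k_0\le k<\min(\nu,n)$,
\begin{equation}\label{eq:drift}
H_{k+1}-H_k\ge\frac1T\Big[\pi(s_k)-2\sqrt{H_k^++\eps}-o(1)\Big]+\xi_k,
\end{equation}
where $\xi_k$ is $U_k/h$ minus its conditional mean under $\Q$. These martingale differences have total variance $O(T/h^2)=o(1)$. So their partial sums tend to zero uniformly, in $\Q$-probability.

Compare $H_k$ with $\bar H(s)=s^2+\eps(2s-1)$ on $\{\nu>n\}$. By part (a), $H_{k_0}\ge\bar H(0)$. Whenever $H_k<\bar H(s_k)$, the bracket in \eqref{eq:drift} is at least $2s_k+3\sqrt\eps-o(1)\ge\bar H'(s_k)$. Sum \eqref{eq:drift} from the last time at which $H_k\ge\bar H(s_k)$; the first step has drift $O(1/T)$. This gives $H_n\ge\bar H(1)-o_\Q(1)=1+\eps-o_\Q(1)$ on $\{\nu>n\}$.

For every event $\mathcal E$, the entropy inequality states that $\Q(\mathcal E)\log(1/\pr(\mathcal E))\le\mathcal K+\log2$. Applied to $\{\nu\le n\}$ it gives $\Q(\nu\le n)\le C/J$. Applied to $\{H_n\ge1\}$ it then gives
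\[
\log\pr(H_n\ge1)\ge-\frac{\mathcal K+\log2}{1-C/J-o(1)}.
\]
Use \eqref{eq:KL}, and let $J\to\infty$ and $\eps\to0$. \qed

\subsection{Proofs of Theorems \ref{th:max} and \ref{th:min}}\label{se:red}
It suffices to prove the bounds eventually along every sequence with $x\to\infty$ and $x^{3/2}/p\to0$. Where $p_*$ appears in the statement, we may also assume $x^{3/2}/p_*\to0$. If $\theta=2$, Proposition \ref{pr:core} applies directly with $M_0=0$ and constant $B$. So let $\theta<2$, and fix $\eps\in(0,\frac14)$.

\emph{Step 1: large entries.} Call an entry \emph{large} if $|A_{ij}|>\rho:=K(30\eps^{-1}\log n)^{1/\theta}$. Let $\Sigma$ be the sum of $|A_{ij}/K|^\theta$ over the large entries. Then $\E e^{(1-\eps)\Sigma}\le(1+Dn^{-30})^{np}\le2$, so
\begin{equation}\label{eq:Sigma}
\pr(\Sigma\ge s)\le2e^{-(1-\eps)s}.
\end{equation}
There are at most $\Sigma$ large entries, and with probability at least $\frac12$ there are none.

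Condition on the positions and values of the large entries. The others are independent, with laws conditioned on $[-\rho,\rho]$. These laws have means and variances within $n^{-10}$ of $0$ and $1$. Standardize these entries, and fill the large positions with independent variables from the corresponding standardized conditional laws. The resulting matrix $\bX$ is independent of the conditioning. Its entries are bounded by $2\rho$ and satisfy (C.0) with $B=C(\log n)^{4/\theta}$. We have
\[
\|\bA-\bX-\mathbf L\|\le n^{-8},
\]
where $L_{ij}=A_{ij}-X_{ij}$ at the large positions and $L_{ij}=0$ elsewhere. An error of $n^{-8}$ in a singular value only replaces $x$ by $(1+o(1))x$, so we ignore it.

\emph{Step 2: the lower bounds.} Here $B^3x^{3/2}/n\to0$. Condition on the absence of large entries and apply Proposition \ref{pr:core} with $M_0=0$. This proves Theorem \ref{th:max}(b) and the lower bound in Theorem \ref{th:min}.

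\emph{Step 3: the upper bound in Theorem \ref{th:min}.} By \eqref{eq:Sigma} we may assume $\Sigma<x^{3/2}$. Delete $r=\lfloor x^{3/2}\rfloor$ rows, including all rows with a large entry. This can only decrease the smallest eigenvalue. Replacing $n$ by $n-r$ changes $\lambda_-$ by at most $r=o(x\sigma_-)$, and $\sigma_-$ by a factor $1+o(1)$. Proposition \ref{pr:core} with $\sg=-1$ and $M_0=0$ gives the bound.

\emph{Step 4: Theorem \ref{th:max}(a).} Put $s_*=(np)^{\theta/4}/K^\theta$. By monotonicity in $x$ we may assume $x^{3/2}\le2s_*$. Then $B^3x^{3/2}/n\to0$, because $\theta<2$. Let $s=\min\{x^{3/2},(1-\eps)s_*\}$, so that $\rho^4s=o(\sqrt{np})$. Suppose $\Sigma<s$. Since $\theta\le2$,
\[
\|\mathbf L\|\le\|\mathbf L\|_F\le Ks^{1/\theta}+2\rho\sqrt s,\qquad\text{so}\qquad \|\mathbf L\|^2\le(1-\eps+o(1))\sqrt{np}.
\]
Let $\mathcal R$ and $\mathcal C$ be the sets of rows and columns that contain a large entry. Each has at most $s$ elements. The standard sub-Gaussian norm bounds \cite[Theorems 4.6.1 and 4.4.5]{Ver} give, with probability at least $1-4e^{-s}$,
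\[
\|\bX_{\mathcal R}\|\le\sqrt p+C\rho^2\sqrt s,\qquad \|\bX_{\mathcal R\times\mathcal C}\|\le C\rho\sqrt s.
\]
Let $M_0$ be the sum of the outer products of the rows of $\bX+\mathbf L$ indexed by $\mathcal R$. Its rank is at most $x^{3/2}$, and on this event
\[
\|M_0\|\le\|\bX_{\mathcal R}\|^2+2\|\bX_{\mathcal R\times\mathcal C}\|\,\|\mathbf L\|+\|\mathbf L\|^2\le p+(1-\eps/2)\sqrt{np}.
\]
Condition also on these rows. Add $|\mathcal R|$ fresh rows to the remaining ones, which can only increase the largest eigenvalue. We are now in (C.0) with $\sg=1$ and $\delta=\eps/2$. Proposition \ref{pr:core} holds along every sequence, hence uniformly in the conditioning. Therefore
\[
\pr\big(\lmax(\bS)\ge\lambda_++x\sigma_+\big)\le6e^{-(1-\eps)s}+\exp\{-(\tfrac23-o(1))x^{3/2}\}.
\]
Since $\eps$ was arbitrary, the proof is complete. \qed

\subsection{Proof of Theorem \ref{th:exact}}
Theorem \ref{th:max}(a), applied with every $K'>K$, gives the upper bound on the probability. If $x^{3/2}\le2s_*$, then $x^{3/2}/p_*\to0$ and Theorem \ref{th:max}(b) applies. It remains to show that the probability is always at least $e^{-(1+o(1))s_*}$.

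We may assume that $p/n$ converges. Let $\bS'$ be formed from the first $n-1$ rows, and let $X$ be the last row. Fix $\eps\in(0,\frac12)$ and put $m_*=\sqrt p/(\sqrt n+\sqrt p)\le\frac12$. The empirical spectral distribution of $(\bS'-nI)/\sqrt{np}$ converges weakly in probability to a rescaled Marchenko--Pastur law \cite{MP}, or to the semicircle law if $p/n\to0$ \cite{BY88}. The Stieltjes transform of the limit at its upper edge is $\lim m_*\sqrt{n/p}$. Hence for some $\eps'>0$ and $z=\lambda_++2\eps'\sqrt{np}$, with probability tending to one,
\[
\sum_{\lambda_i(\bS')<z}\frac1{z-\lambda_i(\bS')}\ge(1-\eps)m_*.
\]

Fix such an $\bS'$. Since $x\sigma_+=o(\sqrt{np})$, the required event has already occurred if $\lmax(\bS')\ge\lambda_++\eps'\sqrt{np}$. Otherwise $R=(zI-\bS')^{-1}\succ0$ satisfies $\|R\|_F^2=O(1/n)$. Choose $j$ with $R_{jj}\ge\tr R/p$, and condition on $X_j^2\ge(1+4\eps)\sqrt{np}$. Then
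\[
\alpha:=X_j^2R_{jj}\ge(1+4\eps)(1-\eps)(1-m_*).
\]
Given $X_j$, the terms of $X^\top RX$ that are linear in $X_j$ have mean zero and variance at most $4\alpha\|R\|=o(\alpha)$. The terms not involving $X_j$ sum to $\tr R+o_\pr(1)$. So, with conditional probability tending to one,
\[
X^\top RX\ge(1-\eps)(1+2\eps)-o(1)>1.
\]
This implies $\lmax(\bS'+XX^\top)>z$. By (C.2), the conditioning event has probability $\exp\{-(1+o(1))(1+4\eps)^{\theta/2}s_*\}$. Let $\eps\to0$. \qed

\subsection{Proofs of Theorem \ref{th:all} and Corollary \ref{co:conf}}
\emph{Upper bound.} Put $x=u/\sigma_+$, so that $x^{3/2}\asymp p^{1/4}n^{-3/4}u^{3/2}$. Theorem \ref{th:max}(a) and monotonicity in $x$ give, for all $p\le n$ and $u\ge0$,
\begin{equation}\label{eq:crude}
\pr\big(\lmax(\bS)\ge\lambda_++u\big)\le C\exp\{-c\min(x^{3/2},\,p,\,(np)^{\theta/4})\}.
\end{equation}
This is the claim for $u\le8\sqrt{np}$.

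For larger $u$, embed $\bA$ in an $n'\times p'$ matrix satisfying (C.1). Take $n'=n$ and $p'=\lfloor u^2/(64n)\rfloor$ if $u\le8n$, and $n'=p'=\lfloor u/8\rfloor$ otherwise. The largest eigenvalue can only increase, and
\[
(\sqrt{n'}+\sqrt{p'})^2+\sqrt{n'p'}\le\lambda_++u.
\]
Apply \eqref{eq:crude} to the larger matrix with deviation $\sqrt{n'p'}$. The exponent has order $\min\{p',(n'p')^{\theta/4}\}\asymp\min(u^2/n,u^{\theta/2})\asymp I(u)$.

\emph{Lower bound.} Let $p_0=\min\{p,(np)^{\theta/4}\}$, so that $p_0\le Cp_*$. If $p_0$ exceeds a large constant and $x^{3/2}\le cp_0$, apply Theorem \ref{th:max}(b), after increasing $x$ to a constant if necessary.

In all other cases put $u'=u+3\sqrt{np}$. Then $\min(u'^2/n,u'^{\theta/2})\le C(1+I(u))$. Also $\lambda_++u\le n+u'$ and $\lmax(\bS)\ge\sum_iA_{i1}^2$. So it suffices to show
\[
\pr\Big(\sum_{i\le n}(A_{i1}^2-1)\ge u'\Big)\ge c\exp\{-C\min(u'^2/n,\ u'^{\theta/2})\}.
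\]
The event $A_{11}^2\ge Cu'$, with Chebyshev's inequality for the other terms, gives the bound $c\exp(-Cu'^{\theta/2})$. The variables $A_{i1}^2-1$ are centred and nondegenerate, with finite fourth moment. So a sum of $l\ge1$ of them exceeds $c\sqrt l$ with probability at least $c$. If $j=\lceil Cu'^2/n\rceil\le n$, splitting the sum into $j$ nearly equal blocks gives the bound $c^j$. If $j>n$, then $u'^{\theta/2}\le Cu'^2/n$ and the first bound suffices.

\emph{Corollary \ref{co:conf}.} The stated deviation $u$ satisfies $I(u)\ge C't$, where $C'$ can be made as large as required by the choice of $C$ and $c$. Integrating the tail bound gives $\E(\lmax(\bS)-\lambda_+)^+\le Cn^{1/2}p^{-1/6}$. Finally, $\|\bA\|-\sqrt{\lambda_+}\le(\lmax(\bS)-\lambda_+)^+/\sqrt n$. \qed

\end{document}
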